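# Sparse Navigable Graphs in Nearly Quadratic Time: Non-Uniform Derandomization, Parallelism, and Small Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based nearest neighbor search relies on sparse navigable graphs. Conway et al. showed how to approximate the sparsest navigable graph on $n$ points within a factor $O(\log n)$ in $\tilde O(n^2)$ time, and Chen and Zhang extended this result to $\alpha$-navigable graphs. Both algorithms are randomized and sequential, and both store an $n\times n$ matrix.

We show that the random choices can be fixed once and for all. For each $n$ there is a single table of $\tilde O(n^2)$ bits with which a deterministic algorithm handles *every* $n$-point input in worst-case $\tilde O(n^2)$ time. Every vertex receives a degree within a factor $\ln n+O(1)$ of its optimum. The same table serves all distance functions, all $\alpha\ge1$, and $\tau$-monotonic graphs. We do not construct the table explicitly, but all except a $2^{-n^{3/2}}$ fraction of tables work.

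We also give a randomized algorithm that needs no table and has the same approximation factor. On $p\le n^2$ processors it takes $\tilde O(n^2/p)$ time and $\tilde O(\mathsf{OPT}^*+p)$ memory, where $\mathsf{OPT}^*$ is the optimal number of edges. Nearly quadratic work is therefore achievable in polylogarithmic depth, or in memory nearly linear in the size of the output.

## 1 Introduction

Nearest neighbor indices such as HNSW [13] and DiskANN [16] store a directed graph on the dataset. They answer a query by repeatedly moving to an out-neighbor that is closer to it. The graph needs enough edges for this walk to make progress, but every edge costs memory and search time. This paper studies the resources needed to build a graph that balances these demands nearly optimally.

### 1.1 Navigable Search Graphs

Let $P$ be a set of $n$ points. We assume only that the distance function satisfies $d(t,t)=0<d(u,t)$ for $u\ne t$. Ties are allowed, and neither symmetry nor the triangle inequality is needed.

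**Definition 1 (Navigable Graph).** Fix thresholds $r(s,t)\le d(s,t)$. For a source $s$ and a target $t\neq s$, a point $u$ *covers $t$ for $s$* if $u=t$ or $d(u,t)<r(s,t)$. A directed graph on $P$ is *$r$-navigable* if, for all $s\neq t$, some out-neighbor of $s$ covers $t$ for $s$.

Ordinary navigability is the case $r=d$. Taking $r=d/\alpha$ gives $\alpha$-navigability, also called $\alpha$-shortcut reachability [10]. Taking $r=d-\tau$ gives $\tau$-monotonicity [14].

Let $\mathsf{OPT}_s$ be the least possible out-degree of $s$. Different sources have separate constraints, so the sparsest graph has $\mathsf{OPT}^*=\sum_s\mathsf{OPT}_s$ edges. We assume that $d$ and $r$ can be evaluated in constant time, and $\tilde O$ hides factors polylogarithmic in $n$.

### 1.2 Efficient Graph Construction

Following worst-case sparsity bounds of Diwan et al. [5], instance-optimal construction was introduced by Conway et al. [4] and by Khanna, Padaki, and Waingarten [11]. Both papers observe that greedy set cover gives a deterministic $O(n^3)$ time $O(\log n)$-approximation, and both prove that an $o(\log n)$-approximation is NP-hard. In addition, any $o(n)$-approximation needs $\Omega(n^2)$ distance queries [11].

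The main theorem of [4] is a randomized $\tilde O(n^2)$ time algorithm that gives each vertex degree $O(\log n)\cdot\mathsf{OPT}_s$. It applies to ordinary navigability without ties. Chen and Zhang [3] recently obtained $O(n^2\log^2n)$ time for every $\alpha\geq 1$, and outlined a refinement with ratio $(1+\delta)(\ln n+1)$ for any fixed $\delta>0$.

These guarantees hold with high probability for an input that is fixed before the random bits are drawn. We know of no earlier nearly quadratic deterministic algorithm, even a non-uniform one. Both algorithms also sort and store all $n^2$ distances, and both select the neighbors of a vertex one after another. This leaves the following question:

> *Does nearly quadratic construction require fresh randomness, quadratic memory, or a long sequential computation?*

### 1.3 Our Results

Our main result fixes the random bits before the input is known.

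**Theorem 1.** *There is a deterministic algorithm and, for every $n$, a table of $\tilde O(n^2)$ bits with the following property. Given the table and any $n$-point input $(P,d,r)$, the algorithm runs in $\tilde O(n^2)$ time and returns an $r$-navigable graph in which every vertex $s$ has out-degree at most*
$$\mathsf{OPT}_s\cdot\big(\ln(n/\mathsf{OPT}_s)+O(1)\big).\tag{1}$$
*A uniformly random table has this property, for all inputs simultaneously, with probability at least $1-2^{-n^{3/2}}$.*

Drawing the table at random recovers the nearly quadratic guarantees of [4] and [3], with exponentially small failure probability. The guarantee now holds even if the dataset is chosen after the random bits are revealed. Bound (1) is the classical guarantee of exact greedy set cover (cf. [15]).

Adleman's general derandomization [1] does not give Theorem 1. It repeats an algorithm until a union bound over all inputs succeeds. Here the distance orders take about $n^2\log n$ bits to describe, so this would increase the running time to about $n^4$.

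Our second result addresses memory and parallelism.

**Theorem 2.** *There is a randomized algorithm that returns an $r$-navigable graph and, with high probability, satisfies (1) and runs in $\tilde O(n^2/p)$ time on a PRAM with any number $p\le n^2$ of processors. It then uses $\tilde O(\mathsf{OPT}^*+p)$ words of memory besides the read-only input.*

For $p=n^2$, the time is polylogarithmic. For $p=1$, the memory is within polylogarithmic factors of what is needed to store any valid answer. In the setting of [4] we always have $\mathsf{OPT}^*=O(n^{3/2})$, as shown there, so the saving over quadratic memory is polynomial on every input.

**Limitations.** Theorem 1 is non-uniform: we do not know how to construct or certify a good table efficiently without randomness. A uniform deterministic $\tilde O(n^2)$ time algorithm remains open. The two theorems use different algorithms, and their logarithmic factors are larger than those in [3].

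## 2 Technical Overview

### 2.1 Covering and Learning

As in [4, 11], each source has a set cover instance, and we guess its optimum $k$. We use the pivot preprocessing of Chen and Zhang [3]. After it, every set has size at most $L=\tilde O(n/k)$, and every element lies in at most $L$ sets.

Greedy simulations rely on a sample being accurate for all sets at once, which is a fragile property when the input may depend on the sample. We instead use two kinds of *moves*, in the spirit of the learn-or-cover algorithm of Gupta, Kehne, and Levin [8] and the game solver of Grigoriadis and Khachiyan [6]. A *cover move* selects a set that contains about a $1/k$ fraction of the remaining targets. A *learn move* selects a target whose sets have low total weight and increases those weights.

Either move can be checked exactly in $\tilde O(L)$ time, and $\tilde O(k)$ moves suffice for each source. Randomness therefore affects only the time spent searching for moves.

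### 2.2 Algorithmic Techniques

**Screening.** We build on two ideas of Grossman and Moshkovitz [7]. One is to test a candidate with samples of doubling size, so that a late rejection is exponentially unlikely. The other is to take a union bound over short *sketches* of the input.

Our tests involve events of probability about $1/k$, so $\tilde O(n^2)$ time buys failure probability about $\exp(-n^2/k)$. This suffices when the residual instances can be described in $\tilde O(n^2/k)$ bits. For general thresholds, however, $\Theta(n^2)$ source–target pairs may remain, and two more ideas are needed.

**Learning without describing the thresholds.** We estimate target weights by random updates, a device also used in [12]. The estimates are analyzed for all possible thresholds at once. The sketch then consists only of the shared distance lists and the history of learn moves. We deduce that, on every input, only $\tilde O(n(L+k))$ pairs ever have an unreliable estimate.

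**Cheaper tests for larger instances.** If each source has about $m$ uncovered targets, describing them takes $\tilde O(nm)$ bits. In this situation, a cover move can be tested using events of probability about $m/n$. The two effects cancel, so each scale $m$ takes $\tilde O(n^2)$ time. We use this to shrink the instances until they have a short sketch.

**Shared scans.** For Theorem 2, all sources advance together through polylogarithmically many rounds. A round recomputes distances one row or column at a time and passes each distance only to the sources that need it.

## 3 Preliminaries

**Notation.** Let $P=\{1,\dots,n\}$, $\ell=\lceil\log_2n\rceil$, and $\varepsilon=1/\ell$. We assume that $n$ exceeds a sufficiently large constant, since smaller inputs can be solved by brute force.

Let $S_{s\to u}$ be the set of targets that $u$ covers for $s$, and note that $S_{s\to s}=\emptyset$. For each target $t$, order the points $u\in P$ by $d(u,t)$, breaking ties by index. For any source, the points that cover $t$ form a nonempty prefix of this order.

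### 3.1 Guessing the Optimal Degree

We use *levels* $k$, starting at $k=1$ and replacing $k$ by $\min(n,\lceil(1+\varepsilon)k\rceil)$ until $k=n$. There are $O(\ell^2)$ levels. To *solve level $k$* for a source $s$ means to do one of the following:

- return a valid out-neighborhood of size at most $k(\ln(n/k)+O(1))$; or
- *give up*, which is allowed only if $\mathsf{OPT}_s>k$.

**Claim 3.1.** *If all levels before $k$ give up on $s$, then $k\le(1+\varepsilon)\mathsf{OPT}_s$. The first neighborhood returned for $s$ satisfies (1).*

*Proof.* The first statement is trivial for $k=1$. Otherwise the preceding level satisfies $k'\le\mathsf{OPT}_s-1$, and $k\le(1+\varepsilon)k'+1$. The second statement follows because $\varepsilon\ln n\le1$ and $x(\ln(n/x)+C)$ is increasing on $(0,n]$ for $C\ge1$. Level $n$ never gives up. ∎

### 3.2 Pre-processing via Pivots

For a set $R$ of *pivots*, let $\Lambda_t$ list, in order, the points that precede every pivot in the order of $t$. Let $C_u=\{t:u\in\Lambda_t\}$, listed by index. At level $k$, set
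$$L=\lceil4n\ell^2/k\rceil,\qquad\text{so that}\qquad n\le kL=\tilde O(n).$$
The next lemma is a version of the construction in [3], which adapts the center selection of Thorup and Zwick [17].

**Lemma 3.2.** *In deterministic $\tilde O(n^2)$ time we can find $R$ with $|R|\le k$ such that $|\Lambda_t|\le L$ and $|C_u|\le L$ for all $t,u$.*

*Proof.* If $k<\ell$, take $R=\emptyset$. Otherwise let $b=\lfloor k/\ell\rfloor\ge k/(2\ell)$, and start with $Q=P$.

In each round, we add at most $b$ pivots so that $|\Lambda_t\cap Q|\le\ell|Q|/b$ for all $t$. If $b\le\ell$, this already holds. Otherwise it suffices to hit the first $\lceil\ell|Q|/b\rceil$ points of $Q$ in each of the $n$ orders. Some point lies in at least an $\ell/b$ fraction of the prefixes not yet hit. Thus $b$ greedy choices leave at most $ne^{-\ell}<1$ prefixes unhit. By maintaining counts, this takes $O(n^2)$ time.

Now $\sum_{u\in Q}|C_u|\le n\ell|Q|/b$, so fewer than half of the points in $Q$ have $|C_u|>2n\ell/b$. Keep only those points in $Q$ and repeat. Within $\ell$ rounds, $Q$ is empty. Lists only shrink, so $|C_u|\le2n\ell/b\le L$ for all $u$. The first round ensures $|\Lambda_t|\le L$. ∎

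Every source receives edges to the pivots. We write $U_s$ for its current set of uncovered targets. If $t\in U_s$, no pivot covers $t$, so **the points covering $t$ form a prefix of $\Lambda_t$**. In particular, $S_{s\to u}\cap U_s\subseteq C_u$. The lengths of all these prefixes can be found by binary search in $\tilde O(n^2)$ time.

### 3.3 Reading the Table

We describe the algorithm of Theorem 1 as if it made random draws, and we analyze a uniformly random table.

Every draw reduces to choosing an integer from a range of size $M\le2^{O(\ell^2)}$. We do this by reading the next block of $O(\ell^2)$ bits modulo $M$. With long enough blocks, each outcome has probability at most $(1+n^{-10})/M$. Every experiment analyzed below makes fewer than $n^{10}$ draws. Treating the draws as exact therefore costs at most a factor $e$ in each failure probability, which we absorb into $O(\cdot)$.

Each separately analyzed process reads the table from the beginning, using its own pointer. We need no independence between these processes. For now the table is infinite; we truncate it in Section 4.4.2.

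## 4 A Nearly Quadratic Time Algorithm with a Fixed Table

Fix a level $k$, and let $H=2n(L+k)\ell^4$. We will use the bounds
$$H\cdot\min(k,L)=\tilde O(n^2)\qquad\text{and}\qquad H\ge8n^{3/2}.\tag{2}$$

### 4.1 Cover Moves and Learn Moves

Each source $s$ keeps integer weights $w_u$ for $u\in P$, initially $\ell^2$, with total $W$. We write $u\sim w$ for a point drawn with probability $w_u/W$. For $t\in U_s$, let $g(t)$ be the total weight of the points that cover $t$. Define
$$c(u)=\frac{k\,|S_{s\to u}\cap U_s|}{|U_s|},\qquad f(t)=\frac{k\,g(t)}{W}.$$

- A **cover move** on $u$ is legal if $|U_s|>k$ and $c(u)\ge1-9\varepsilon$. It selects $u$ as an out-neighbor and removes $S_{s\to u}$ from $U_s$.
- A **learn move** on $t\in U_s$ is legal if $f(t)\le1-3\varepsilon$. It adds $\lfloor\varepsilon w_u\rfloor$ to $w_u$ for each $u$ that covers $t$.

**Lemma 4.1.** *A source can make at most $1+k\ln(n/k)/(1-9\varepsilon)\le k\ell$ legal cover moves. If it makes $k\ell^3$ legal learn moves starting from the initial weights, then $\mathsf{OPT}_s>k$.*

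*Proof.* A cover move multiplies $|U_s|$ by at most $e^{-(1-9\varepsilon)/k}$, which gives the first statement.

A learn move multiplies $W$ by at most $e^{(\varepsilon-3\varepsilon^2)/k}$. It multiplies each affected weight by at least $1+\varepsilon-\varepsilon^2\ge e^{\varepsilon-2\varepsilon^2}$. If a cover of size at most $k$ exists, one of its members is affected by at least $\ell^3$ of the moves. Comparing that member's weight with $W$ gives
$$e^{\ell^3(\varepsilon-2\varepsilon^2)}\le n\,e^{\ell^3(\varepsilon-3\varepsilon^2)}.$$
This says $e^\ell\le n$, a contradiction. ∎

A source gives up as soon as it has made $k\ell^3$ learn moves since its weights were initialized. Weights therefore have $O(\ell^2)$ bits. With a tree of partial sums, drawing $u\sim w$ takes $\tilde O(1)$ time. Using $\Lambda_t$ or $C_u$, computing $f(t)$ or $c(u)$ exactly, or performing a move, takes $\tilde O(\min(L,n))$ time.

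### 4.2 Screening Subroutine

A *candidate* is a point proposed for a cover move or a target proposed for a learn move. Its *value* $v$ is $c(u)$ or $f(t)$, respectively. Call it *good* if $c(u)\ge1-8\varepsilon$ or $f(t)\le1-4\varepsilon$, respectively.

A *coin of scale $\sigma\ge1$* for a candidate is an $\tilde O(1)$ time experiment that gives heads with probability $v/\sigma$. We use two kinds.

- **Membership coins**, with $\sigma=k$. For a target $t$, draw $u\sim w$. For a point $u$, draw $t$ uniformly from $U_s$. Return heads if $u$ covers $t$.
- **List coins** for a point $u$, with $\sigma=kL/|U_s|$. Draw $j$ uniformly from $\{1,\dots,L\}$. Return heads if $C_u$ has a $j$th entry and that entry lies in $S_{s\to u}\cap U_s$.

> **Algorithm 1: Screen**
>
> 1. Let $m_0=\lceil80\sigma\ell^5\rceil$, and let $J\ge1$ be least with $2^Jm_0\ge\min(L,n)$.
> 2. For each stage $i=1,\dots,J+1$:
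>    - If $i\le J$, toss the coin $2^im_0$ times, and let $\hat v$ be $\sigma$ times the fraction of heads. If $i=J+1$, compute $\hat v=v$ exactly.
>    - For a cover candidate, reject if $\hat v<\theta_i:=1-8\varepsilon-i\varepsilon^2$.
>    - For a learn candidate, reject if $\hat v>\theta_i:=1-4\varepsilon+i\varepsilon^2$.
> 3. Accept.

A rejection at stage $i$ has *charge* $z=2^{i-1}$. It is *unlucky* if $z\ge2$ or the candidate is good.

**Lemma 4.2.** *An accepted candidate meets the value condition for a legal move. Acceptance takes $\tilde O(\sigma+L)$ time, and a rejection of charge $z$ takes $\tilde O(\sigma z)$ time. For each $z$, an unlucky rejection of charge $z$ has probability at most $e^{-10\ell z}$.*

*Proof.* The last stage is exact and $J+1\le\ell$, which gives legality. The time bounds follow from the choice of $J$.

Say that stage $i$ *errs* if $|v-\theta_i|\ge\varepsilon^2/2$ and its decision differs from the one it would make with $\hat v=v$. The relative entropy between Bernoulli distributions with means $a$ and $b$ is at least $(a-b)^2/(2\max(a,b))$. Since $\theta_i+\varepsilon^2/2\le1$, the Chernoff bound shows that stage $i$ errs with probability at most
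$$\exp\big(-2^im_0\,\varepsilon^4/(8\sigma)\big)\le e^{-10\ell\cdot2^i}.$$

A rejection at stage $i\ge2$ follows a pass at stage $i-1$. Their thresholds differ by $\varepsilon^2$, so one of these two stages must err. Which one is determined by the side of the midpoint on which $v$ lies. The probability is thus at most $e^{-10\ell\cdot2^{i-1}}$. Rejecting a good candidate at stage 1 is also an error. ∎

We propose candidates in two ways. A *learn proposal* is a uniformly random $t\in U_s$. A *cover proposal* draws $u\sim w$ and tosses its coin once, repeating this up to $\lceil\sigma\rceil$ times. It returns the first $u$ whose coin gives heads, if there is one.

By double counting,
$$\mu:=\mathbb E_{t\in U_s}f(t)=\mathbb E_{u\sim w}\,c(u).$$

**Claim 4.3.** *If $\mu<1-7\varepsilon$, a learn proposal is good with probability at least $\varepsilon$. Otherwise, a cover proposal returns a good candidate with probability at least $\varepsilon/2$.*

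*Proof.* The first statement follows from Markov's inequality. In the second case, a point is returned with probability at least $1-e^{-\mu}\ge1/2$. Given this, the point is $u$ with probability $w_uc(u)/(W\mu)$. Points that are not good have total probability at most $(1-8\varepsilon)/\mu\le1-\varepsilon$. ∎

A *trial* makes a proposal, screens the candidate, and performs the move if it is accepted. A trial that finds no candidate has charge 1. The time bounds of Lemma 4.2 also hold for trials.

**Lemma 4.4.** *Consider a sequence of trials determined by the table and by a sketch from a family of size at most $e^{K}$, where $K=\tilde O(n^2)$. Suppose that, for each fixed sketch:*

- *every trial proposes a good candidate with probability at least $\varepsilon/4$, conditioned on the past; and*
- *at most $K$ trials are accepted.*

*Then, except with probability $O(e^{-K})$, the total charge is $O(\ell^2K)$ for all sketches simultaneously.*

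*Proof.* Fix a sketch. By Lemma 4.2, a good candidate is accepted with probability at least $1/2$. Each trial is therefore accepted with conditional probability at least $\varepsilon/8$.

Let $\lambda=\varepsilon/16$. Assign a trial the factor $Y=\varepsilon/20$ if it is accepted, and $Y=e^{\lambda z}$ if it has charge $z$. Then
$$\mathbb E[Y\mid\text{past}]\le\frac{\varepsilon}{20}+\Big(1-\frac\varepsilon8\Big)e^{\lambda}+\sum_{z\ge2}e^{(\lambda-10\ell)z}\le\frac\varepsilon{20}+e^{-\varepsilon/16}+e^{-\ell}\le1.$$
So the product of the factors is a nonnegative supermartingale.

Stop the process if its total charge reaches $(2+\ln(20\ell))K/\lambda$. At that point the product is at least $e^{2K}$, which happens with probability at most $e^{-2K}$. A union bound over the sketches completes the proof. ∎

### 4.3 The Three Phases

#### 4.3.1 Learning from Estimates

In Phase 1, each source makes only learn moves. For every $t\in U_s$, it maintains an estimate $\hat g(t)$, initially equal to $g(t)$. We say that $t$ *looks light* if $k\hat g(t)/W\le1-5\varepsilon$.

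Estimates are updated by *tokens*. Let $\gamma=40\ell^3$. Suppose a learn move increases each $w_u$ by $\Delta_u$, and let $W$ be the new total. Note that $\sum_u\Delta_u\le W/k$. We repeat the following $\gamma L$ times.

1. Draw $u$ with probability $k\Delta_u/W$. With the remaining probability, do nothing.
2. Draw $j$ uniformly from $\{1,\dots,L\}$. If $C_u$ has a $j$th entry $t$, create a token $(t,u)$ of value $W/(k\gamma)$.
3. If a token was created, $t\in U_s$, and $u$ covers $t$, add its value to $\hat g(t)$.

For each $u\in\Lambda_t$, the tokens $(t,u)$ created by this update have expected total value exactly $\Delta_u$.

> **Phase 1.** Process the sources in order. While the source has not given up and some unmarked $t\in U_s$ looks light:
>
> 1. Test $t$. If $k<L$, use Screen with a membership coin. If $k\ge L$, compute $f(t)$ and accept if it is at most $1-3\varepsilon$.
> 2. If $t$ is accepted, make the learn move and create tokens. Otherwise, mark $t$.

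Tokens and screens use separate pointers into the table.

The *history* of a source lists its learn moves, each given by a target and a prefix length. A *basic sketch* consists of all lists $\Lambda_t$ and a legal history for every source. It determines all weights at all times, where time counts learn moves. Together with the table, it also determines all tokens. The number of basic sketches is at most
$$(n+1)^{nL}(n^2+1)^{nk\ell^3}\le e^H.$$

Given a source $s$, a time, and *any* prefix of $\Lambda_t$, let $g$ be the weight of the prefix. Let $\hat g$ be its initial weight plus the values of the tokens $(t,u)$ created so far with $u$ in the prefix. Call $(s,t)$ *unreliable* if, for some time and prefix,
$$\frac{k\hat g}{W}\le1-5\varepsilon\ \text{ and }\ \frac{kg}{W}\ge1-4\varepsilon,\qquad\text{or}\qquad\frac{k\hat g}{W}>1-5\varepsilon\ \text{ and }\ \frac{kg}{W}\le1-6\varepsilon.$$
This property depends only on the basic sketch and the table.

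**Lemma 4.5.** *Except with probability $O(e^{-H})$, every basic sketch has fewer than $H$ unreliable pairs.*

*Proof.* Fix a basic sketch. The weights are now fixed, and the token draws are independent. Also fix $H$ distinct pairs, each with a witnessing time and prefix. There are at most $n^{5H}$ such choices.

For the $i$th witness, let $X_i$ be the total value of its tokens in units of $W/(k\gamma)$, with $W$ taken at the witnessing time. Since $W$ never decreases, each token contributes at most 1. Let $a_i$ be $(1-5\varepsilon)\gamma$ minus the initial weight of the prefix in the same units. The sketch determines which of the two violations is possible:

- $X_i\le a_i$, although $\mathbb EX_i\ge a_i+\varepsilon\gamma$. In this case set $\eta_i=-\varepsilon/2$.
- $X_i>a_i$, although $\mathbb EX_i\le a_i-\varepsilon\gamma$. In this case set $\eta_i=\varepsilon/2$.

In both cases a violation implies $\eta_iX_i\ge\eta_ia_i$. Using $e^\eta-1\le\eta+\eta^2$ and $a_i+\varepsilon\gamma\le\gamma$, we also get
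$$(e^{\eta_i}-1)\,\mathbb EX_i-\eta_ia_i\le-\varepsilon^2\gamma/4=-10\ell.$$

The pairs are distinct, so each draw contributes to at most one $X_i$. Moreover, $e^{\eta x}-1\le x(e^\eta-1)$ for $x\in[0,1]$. Multiplying over the independent draws gives
$$\mathbb E\exp\Big(\sum_i\eta_iX_i\Big)\le\exp\Big(\sum_i(e^{\eta_i}-1)\,\mathbb EX_i\Big).$$
By Markov's inequality, all $H$ violations occur with probability at most $e^{-10\ell H}$. The union bound is $e^Hn^{5H}e^{-10\ell H}\le e^{-H}$. ∎

After Phase 1, call a pair $(s,t)$ *light* if $s$ has not given up, $t\in U_s$, and $f(t)\le1-6\varepsilon$.

**Lemma 4.6.** *Except with probability $O(e^{-H})$, on every input Phase 1 takes $\tilde O(n^2)$ time and leaves fewer than $9H$ light pairs.*

*Proof.* Assume the conclusion of Lemma 4.5. At most $nk\ell^3\le H$ tests accept. A tested candidate that is not good belongs to an unreliable pair, because it looks light. Each pair is rejected at most once, so fewer than $H$ rejections concern such candidates.

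If $k\ge L$, good candidates are never rejected. There are then fewer than $2H$ tests, each taking $\tilde O(L)$ time.

If $k<L$, we must also bound the unlucky rejections. A *script* consists of a basic sketch and a list of $8H$ queries, each specifying a source, time, target, and prefix length. There are at most $e^H(n^5)^{8H}\le e^{H+32\ell H}$ scripts.

For a fixed script, screen its queries in order, and let $Z$ be the total charge of the unlucky rejections. Lemma 4.2 gives
$$\mathbb E\,e^{9\ell Z}\le\Big(1+\sum_{z\ge1}e^{-\ell z}\Big)^{8H}\le2^{8H}.$$
Hence $\Pr[Z\ge6H]\le2^{8H}e^{-54\ell H}$. By a union bound, except with probability $O(e^{-H})$, every script has $Z<6H$.

The first $8H$ tests of an actual execution are reproduced by a script: use the actual basic sketch and the actual queries, padding the list if necessary. Among these tests there are at most $H$ acceptances, fewer than $6H$ unlucky rejections, and fewer than $H$ other rejections. So the execution makes fewer than $8H$ tests in all, with total charge below $7H$. They take $\tilde O(kH+nk(k+L))$ time.

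In both cases, the tests take $\tilde O(n^2)$ time by (2). Moves and tokens take $\tilde O(nkL)$ time, and a heap on $\hat g$ finds targets that look light.

Finally, an unmarked light pair does not look light at the end, so it is unreliable. There are fewer than $H$ such pairs, and fewer than $8H$ marked pairs. ∎

#### 4.3.2 Shrinking the Large Instances

In Phase 2 the weights are frozen, so no new light pairs appear.

> **Phase 2.** For $m=2^\ell,2^{\ell-1},\dots,1$:
>
> 1. Maintain the set $A$ of sources that have not given up and satisfy $m/2<|U_s|\le m$, ordered by index.
> 2. While $m|A|>36\ell H$, choose $s\in A$ uniformly and run one trial, using a cover proposal and list coins.

**Lemma 4.7.** *Except with probability $O(\ell e^{-H})$, the following holds for every input on which Phase 1 leaves fewer than $9H$ light pairs. Phase 2 takes $\tilde O(n^2)$ time, and afterwards the sources that have not given up satisfy $\sum_s|U_s|\le36\ell(\ell+1)H$.*

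*Proof.* The sources left in $A$ at the end of scale $m$ have at most $36\ell H$ uncovered targets in total. Summing over the scales gives the size bound.

Now fix $m$. The loop can run only if $nm>36\ell H$, so assume this. Then $|U_s|>m/2>k$ for $s\in A$. The scale of the list coins satisfies both $\sigma\le L$ and $\sigma=\tilde O(n/m)$.

While the loop runs, the number of sources in $A$ with more than $\varepsilon|U_s|$ light targets is at most $18\ell H/m<|A|/2$. Every other source in $A$ has
$$\mu\ge(1-\varepsilon)(1-6\varepsilon)\ge1-7\varepsilon.$$
By Claim 4.3, each trial proposes a good candidate with probability at least $\varepsilon/4$.

The sketch for this scale consists of the basic sketch and, for each source initially in $A$, its uncovered targets and their prefix lengths. We include only sketches with fewer than $9H$ light pairs. A sketch and the table determine the entire loop. There are at most $e^H(n^2+1)^{nm}\le e^{3\ell nm}$ sketches, and at most $nk\ell\le3\ell nm$ trials are accepted.

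Lemma 4.4 with $K=3\ell nm\ge H$ bounds the total charge by $\tilde O(nm)$. Unsuccessful trials therefore take $\tilde O(nm\cdot n/m)=\tilde O(n^2)$ time. Accepted trials take $\tilde O(nkL)=\tilde O(n^2)$ time. A union bound over $m$ completes the proof. ∎

#### 4.3.3 Finishing the Small Instances

> **Phase 3.** Process each source that has not given up, until $|U_s|\le k$ or it gives up.
>
> - If $k\ge L$, write out its residual instance and run greedy. Give up if the best point has $c(u)<1$. Otherwise, make the cover move on that point.
> - If $k<L$, reset the weights, sort $U_s$ by index, and run trials with membership coins. In each trial, a fair coin chooses between a learn proposal and a cover proposal.

**Lemma 4.8.** *Except with probability $O(e^{-H})$, Phase 3 takes $\tilde O(n^2)$ time from every starting state that satisfies the size bound of Lemma 4.7.*

*Proof.* If $k\ge L$, the residual instances have $\tilde O(HL)=\tilde O(n^2)$ incidences in total, and greedy takes time nearly linear in this number.

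If $k<L$, let the sketch consist of the lists $\Lambda_t$ and the $\tilde O(H)$ remaining pairs with their prefix lengths. It has $\tilde O(H)$ bits, and together with the table it determines the phase. By Claim 4.3, each trial proposes a good candidate with probability at least $\varepsilon/4$. At most $2nk\ell^3\le H$ trials are accepted.

Apply Lemma 4.4 with $H\le K=\tilde O(H)$. The total charge is $\tilde O(H)$, so the time is $\tilde O(kH+nk(k+L))=\tilde O(n^2)$. ∎

### 4.4 Full Algorithm

> **Algorithm 2: Navigable Graph from a Table**
>
> 1. Sort the points by distance to each target.
> 2. For each level $k$, compute $R$ using Lemma 3.2, and run Phases 1, 2, and 3 from scratch for all sources.
> 3. For each source $s$, use the first level that did not give up. Add edges from $s$ to that level's pivots other than $s$, to the points selected by its cover moves, and to the targets left in $U_s$.

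#### 4.4.1 Correctness and Approximation Factor

Every move is checked exactly before it is made, so all moves are legal, whatever the table contains.

A source gives up in only two situations. The first is after $k\ell^3$ learn moves, when $\mathsf{OPT}_s>k$ by Lemma 4.1. The second is when no set contains a $1/k$ fraction of $U_s$, which also implies $\mathsf{OPT}_s>k$.

A returned neighborhood is valid because every target covers itself. By Lemma 4.1, its size is at most
$$2k+1+\frac{k\ln(n/k)}{1-9\varepsilon}=k\big(\ln(n/k)+O(1)\big).$$
Every level is therefore solved, and Claim 3.1 gives (1).

#### 4.4.2 Running Time

The exceptional events in Lemmas 4.6–4.8 depend only on the table. Outside them, each guarantee holds for all sketches at once, including sketches that were themselves produced using the table.

Take a union bound over the $O(\ell^2)$ levels. By (2), the probability that any exceptional event occurs is $O(\ell^3e^{-8n^{3/2}})\le2^{-n^{3/2}}$. For every other table, Algorithm 2 takes $\tilde O(n^2)$ time on every input. It then reads only the first $\tilde O(n^2)$ bits, so the table can be truncated to that length. This proves Theorem 1. ∎

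## 5 A Parallel Algorithm in Small Space

We now prove Theorem 2. We process the levels in increasing order, and call a source *active* if it gave up at every earlier level. By Claim 3.1, each active source has $k\le2\,\mathsf{OPT}_s$. Storing $\tilde O(k)$ words per active source therefore takes $\tilde O(\mathsf{OPT}^*)$ words in total. Note also that $\mathsf{OPT}^*\ge n$.

### 5.1 Shared Scans

We store only $R$ and, for each target $t$, the first pivot in the order of $t$. One comparison then decides whether $u\in\Lambda_t$, or whether the pivots cover a given pair.

To compute $R$, replace the $b$ greedy choices in each round of Lemma 3.2 by $b$ uniform samples from $Q$. These hit all the required prefixes with probability at least $1-ne^{-\ell}\ge1/2$. We check the bounds on $|\Lambda_t\cap Q|$ by counting, and discard and redraw the samples if they fail. With high probability, this takes $\tilde O(n^2/p)$ time and $O(n+p)$ memory.

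**Lemma 5.1.** *Suppose each active source holds a list of $\tilde O(k)$ points, called its tags. Each of the following operations can be performed for all active sources in $\tilde O(n^2/p)$ time and $\tilde O(\mathsf{OPT}^*+p)$ memory. Here "target" means a target that the pivots do not cover for that source.*

1. *Count the targets covered by no tag, and retrieve those at $\tilde O(k)$ specified ranks.*
2. *For $\tilde O(k)$ specified targets, find the first tag that covers each one, if any.*
3. *If the tags are targets, count the points that cover at least a specified number of tags, and retrieve those at $\tilde O(k)$ specified ranks.*

*Proof.* Sort the tags to obtain, for each point, a list of its occurrences as a tag.

For operations 1 and 2, process the targets in batches of $\lceil p/n\rceil$. For each batch, find all pairs $(t,u)$ with $u\in\Lambda_t$ by direct comparison. Combining such a pair with the occurrences of $u$ gives triples $(s,t,u)$. These include every case in which a tag covers a target. Each tag produces at most $|C_u|\le L$ triples over all batches, so there are $\tilde O(nkL)=\tilde O(n^2)$ triples in total.

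Using prefix sums, generate the triples $p$ at a time and test each for coverage. Using sorting, accumulate the results in an array indexed by a source and a target of the batch. This array has $O(n+p)$ entries. Running counts for each source give the ranks of the qualifying targets, and binary search matches these ranks, or the specified targets, against the requests.

Apart from $\tilde O(1/p)$ time per triple, a batch takes $\tilde O(\lceil n/p\rceil)$ time. The total is $\tilde O(n^2/p)$.

Operation 3 is symmetric. Process the points $u$ in batches, combine each pair $(t,u)$ with the occurrences of $t$, and use $|\Lambda_t|\le L$. ∎

Requesting random ranks in operation 1 or 3 gives independent uniform samples.

### 5.2 Partial Cover Subroutine

The following routine is a form of the adaptive sequencing method of Balkanski, Rubinstein, and Singer [2]. Its input is a nonempty multiset $V$ of targets from $U_s$. Throughout, $V'$ denotes the part of $V$ that the current sequence $X$ does not cover.

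> **Algorithm 3: Partial Cover**
>
> Start with $X$ empty and $h=(1-\varepsilon)|V|/k$. While $|X|<k$ and $|V'|>|V|/e$:
>
> 1. Let $F$ be the set of points that cover at least $h$ members of $V'$.
> 2. If $F$ is empty and $|V'|\ge kh$, give up. If $F$ is empty and $|V'|<kh$, reset $h=(1-\varepsilon)|V'|/k$.
> 3. If $F$ is nonempty, draw a sequence of $k-|X|$ independent uniform points from $F$. Call a point *productive* if it covers at least $h$ members of $V'$ that no earlier point of the sequence covers. Append to $X$ the longest prefix in which at most an $\varepsilon$ fraction of the points are unproductive.

**Lemma 5.2.** *Algorithm 3 gives up only if $\mathsf{OPT}_s>k$. Otherwise it returns at most $k$ points that leave at most an $e^{-(1-\varepsilon)^2}$ fraction of $V$ uncovered. With high probability it makes $O(\ell^3)$ iterations.*

*Proof.* When the algorithm gives up, any $k$ points cover fewer than $kh\le|V'|$ members of $V'$, so $\mathsf{OPT}_s>k$.

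We always have $h\ge(1-\varepsilon)|V'|/k$. If $X$ reaches length $k$, at least $(1-\varepsilon)k$ of its points are productive, and each multiplies $|V'|$ by at most $e^{-(1-\varepsilon)/k}$. This gives the coverage bound. The bound is immediate under the other stopping condition.

Each reset multiplies $h$ by less than $1-\varepsilon$, and $h$ stays above $1/e$ times its initial value. So there are at most $\ell$ resets. Between resets, $F$ only shrinks.

Consider an execution of step 3. Let $F_i$ be what $F$ would become if the first $i$ points were appended. Let $i^*$ be the first $i$ with $|F_i|\le(1-\varepsilon/4)|F|$, or the length of the sequence if there is no such $i$. For $i\le i^*$, the $i$th point is unproductive exactly when it lies outside $F_{i-1}$, which has conditional probability at most $\varepsilon/4$.

Let $b$ count the unproductive points among the first $i^*$. Optional stopping gives $\mathbb E[2^be^{-\varepsilon i^*/4}]\le1$. If $b>\varepsilon i^*$, this random variable is at least $(2e^{-1/4})^b>3/2$. Hence, with probability at least $1/3$, we have $b\le\varepsilon i^*$, and at least $i^*$ points are appended.

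In that event, either $X$ is full or $|F|$ shrinks by a factor $1-\varepsilon/4$. Between resets, this can happen only $O(\ell^2)$ times. A Chernoff bound now gives the iteration bound. ∎

### 5.3 Full Algorithm

The outer loop uses element sampling, as in [3, 9].

*Proof of Theorem 2.* At level $k$, each active source repeats the following while $|U_s|>k$. It draws a multiset $V$ of $Ck\ell^3$ independent uniform targets from $U_s$, for a large constant $C$. It runs Algorithm 3 and, unless that gives up, adds $X$ to its neighborhood. At the end, it adds direct edges to the at most $k$ remaining targets. The resulting neighborhood is always valid.

There are at most $(n+1)^k$ choices of $X$. By Hoeffding's inequality, except with probability
$$(n+1)^k\exp(-2\varepsilon^2Ck\ell^3)\le n^{-C},$$
every choice leaves a fraction of $U_s$ uncovered that exceeds the corresponding fraction of $V$ by at most $\varepsilon$. By Lemma 5.2, each repetition then multiplies $|U_s|$ by at most $e^{-(1-\varepsilon)^2}+\varepsilon=e^{-1+O(\varepsilon)}$.

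There are thus at most $\ln(n/k)+O(1)$ repetitions, each adding at most $k$ neighbors. With high probability, every level is solved for every active source, and Claim 3.1 gives (1).

The sets $U_s$ and $F$ are never stored. Operation 1 of Lemma 5.1 counts and samples $U_s$, and lists it at the end. Operation 3 counts and samples $F$. Operation 2, followed by sorting and prefix sums, identifies the productive points, the prefix to append, and the new $V'$.

Each active source therefore stores $\tilde O(k)$ words, and the completed neighborhoods occupy $\tilde O(\mathsf{OPT}^*)$ words. Running all active sources in lockstep uses $\tilde O(1)$ scans over all levels. Lemma 5.1 gives the stated time and memory bounds. ∎

## References

[1] L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

[2] E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. arXiv:1811.03093.

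[3] H. Chen and T. Zhang. Nearly optimal sparse navigable graphs in general metrics. arXiv:2610.40146.

[4] A. Conway, L. Dhulipala, M. Farach-Colton, R. Johnson, B. Landrum, C. Musco, Y. Shechter, T. Suel, and R. Wen. Efficiently constructing sparse navigable graphs. arXiv:2507.13296.

[5] H. Diwan, J. Gou, C. Musco, C. Musco, and T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. arXiv:2405.18680.

[6] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

[7] O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. arXiv:1509.08123.

[8] A. Gupta, G. Kehne, and R. Levin. Random order set cover is as easy as offline. arXiv:2111.06842.

[9] P. Indyk, S. Mahabadi, R. Rubinfeld, A. Vakilian, and A. Yodpinyanee. Set cover in sub-linear time. arXiv:1902.03534.

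[10] P. Indyk and H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. NeurIPS, 2023.

[11] S. Khanna, A. Padaki, and E. Waingarten. Sparse navigable graphs for nearest neighbor search: Algorithms and hardness. arXiv:2507.14060.

[12] C. Koufogiannakis and N. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica*, 2014.

[13] Y. Malkov and D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. *IEEE TPAMI*, 2020.

[14] Y. Peng, B. Choi, T. N. Chan, J. Yang, and J. Xu. Efficient approximate nearest neighbor search in multi-dimensional databases. SIGMOD, 2023.

[15] P. Slavík. A tight analysis of the greedy algorithm for set cover. *Journal of Algorithms*, 1997.

[16] S. J. Subramanya, Devvrit, R. Kadekodi, R. Krishnaswamy, and H. V. Simhadri. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. NeurIPS, 2019.

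[17] M. Thorup and U. Zwick. Compact routing schemes. SPAA, 2001.
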